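# REGULARIZERS THAT ADMIT A UNIVERSAL ERROR BOUND FOR $P_0$ LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear complementarity problem with a $P_0$-matrix can be regularized by adding $\epsilon g(x_j)$ to the $j$th component of its mapping. We ask for which $g$ the distance from the regularized solution to its limit point is $O(\epsilon^\gamma)$, with one exponent $\gamma>0$ serving all such problems. We answer this for every $g$ that is smooth with positive derivative on $(0,\infty)$, assuming nothing about its behavior at zero. Such an exponent exists exactly when $g$ has an asymptotic expansion at zero that is either a Taylor series with positive slope or a Laurent series with a simple pole. The best exponents are then $1$ and $1/2$. For regularizers of these two types, we also determine how many derivatives are needed for convergence in the worst case. For the entropy regularizer, the error can decay like a ratio of iterated logarithms whose depth grows linearly with the dimension.

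**Keywords:** Linear complementarity problem, $P_0$-matrix, regularization, barrier function, error bound

**AMS subject classification:** 90C31, 90C33, 26A12

## 1 Introduction

Let $M\in\Re^{n\times n}$, $q\in\Re^n$ and $F(x):=Mx+q$. The linear complementarity problem (LCP) asks for an $x\in\Re^n$ with

$$x\ge0,\qquad F(x)\ge0,\qquad F(x)^Tx=0. \tag{1}$$

A regularization method solves instead, for small $\epsilon>0$, the problem

$$x^\epsilon\ge0,\qquad F(x^\epsilon)+\epsilon G(x^\epsilon)\ge0,\qquad (F(x^\epsilon)+\epsilon G(x^\epsilon))^Tx^\epsilon=0. \tag{2}$$

We take $G(x)=[G_j(x_j)]_{j=1}^n$, where each $G_j$ is continuous and strictly increasing on $(0,\infty)$ and $G_j(0)\in[-\infty,\infty)$ denotes its limit at zero. Throughout, $M$ is a $P_0$-matrix, i.e., its principal minors are nonnegative. Then (2) has at most one solution. A *limit point* is a limit of $x^\epsilon$ along some sequence $\epsilon\to0$. Every limit point solves (1) [15, Proposition 3].

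Three choices of $G_j$ are classical. For the Tikhonov term $G_j(t)=t$, Facchinei and Kanzow [8] studied existence and boundedness of $x^\epsilon$ for $P_0$-functions. Sznajder and Gowda [14] showed that $x^\epsilon$ either converges or diverges in norm when the function is also polynomial. For an LCP, Cramer's rule then gives an error of order $\epsilon$. The logarithmic barrier $G_j(t)=-1/t$ generates the central path [9]. Its error is of order $\sqrt\epsilon$ for monotone and, more generally, sufficient LCPs, by the work of Monteiro and Tsuchiya [11] and Stoer and Wechs [13]. For the entropy regularizer $G_j(t)=\ln t+1$, Cominetti and San Martín [6] obtained exponential convergence in the setting of a primal linear program.

General separable barriers for convex programs are treated in [1], and a nonseparable regularizer with a nonconvergent path is constructed in [5]. The work closest to ours is that of Tseng [15], who estimated $\|x^\epsilon-\bar x\|$ at a limit point $\bar x$ for general $G$. His estimates of the whole error require pseudo-monotonicity of $F$ or semidefiniteness of certain submatrices of $M$. For the entropy and a monotone LCP, they give every Hölder exponent below $1/2$. His Example 1 shows that the rate can change with $M$ while $G$ and the solution set stay fixed.

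That example suggests a question which appears not to have been raised: *for which regularizers does a single Hölder exponent serve every $P_0$-matrix?* Our main result, Proposition 4, answers it when all $G_j$ equal one function $g$ that is $C^\infty$ with $g'>0$ on $(0,\infty)$. The answer is that $g$ must have an expansion

$$g(t)=\frac{c_{-1}}{t}+c_0+c_1t+\cdots+c_Kt^K+O(t^{K+1})\quad\text{as }t\downarrow0,\text{ for every }K, \tag{3}$$

with either $c_{-1}<0$ or $c_{-1}=0<c_1$. In this sense the Tikhonov term and the logarithmic barrier are the only possibilities.

Sufficiency follows from Proposition 3, which allows different $G_j$ of finite smoothness. For instance, if $n\ge3$ and the $G_j$ are $C^{n-2}$ with positive derivative on $[0,\infty)$, then $x^\epsilon$ converges whenever it has a limit point. This fails if the $G_j$ only have Lipschitz derivatives of order $n-3$. For the entropy, Proposition 5 shows that the worst-case error involves between $n-3$ and $n$ nested logarithms.

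The proof of sufficiency combines Puiseux expansions, which have been applied to central paths before (e.g., [2]), with a result of Lin and Sturmfels on principal minors [10]. To prove necessity, we build LCPs whose regularized solutions perform arithmetic on the regularized solutions of other LCPs. The block that divides by $\epsilon$ comes from Tseng's example. The upper bound for the entropy adapts Rosenlicht's argument on the rank of a Hardy field [12].

We write $M_{IJ}$ for the submatrix of $M$ with rows $I$ and columns $J$, and an empty determinant equals $1$. We let $\nu(M)$ be the largest size of a Jordan block for the eigenvalue zero in any principal submatrix of $M$, with $\nu(M)=0$ if there is none. Thus $\nu(M)\le n$, and $\nu(M)\le1$ if $M$ is positive semidefinite. Functions of $\epsilon$ that agree for all small $\epsilon>0$ are identified. The *order* of such a function is
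$$v(f):=\sup\{a: f=O(\epsilon^a)\},$$
and $f(0)$ denotes its limit as $\epsilon\downarrow0$ when this exists. Finally, $f\sim f'$ means $f/f'\to1$, and $f\asymp f'$ means that each is $O$ of the other.

## 2 Error Bounds with a Problem-Independent Exponent

We begin with some standard facts, proved here because our $G$ is general.

**Proposition 1** *Problem (2) has at most one solution. The set $E$ of $\epsilon>0$ for which it has one is open, and $x^\epsilon$ is continuous on $E$. If $\epsilon_k\in E$ tends to $\epsilon>0$ and $x^{\epsilon_k}$ is bounded, then $\epsilon\in E$.*

**Proof.** If $x\ne x'$ are solutions, there is a $j$ with $x_j\ne x_j'$ and $(x-x')_j(M(x-x'))_j\ge0$ [7, Theorem 3.4.2]. Then $(x-x')_j\,((F+\epsilon G)(x)-(F+\epsilon G)(x'))_j>0$, which contradicts complementarity.

Let $\xi_j:\Re\to[0,\infty)$ be the inverse of $t\mapsto t+G_j(t)$, extended by zero, and let $\xi(z):=[\xi_j(z_j)]_{j=1}^n$. Then $x$ solves (2) if and only if $x=\xi(z)$ for $z=x-F(x)/\epsilon$. Solutions therefore correspond to preimages of $(-q,\epsilon)$ under the continuous map
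$$(z,\epsilon)\mapsto\big(M\xi(z)+\epsilon(z-\xi(z)),\ \epsilon\big).$$
This map is injective on $\Re^n\times(0,\infty)$, so by invariance of domain it is a homeomorphism onto an open set. The last assertion follows by passing to the limit in $z$ along a subsequence. ∎

Let $\mathbb P$ be the field of convergent Puiseux series in $\epsilon$ with complex coefficients. The entries of the matrix $R$ below can be unbounded, but their products along cycles and paths are controlled.

**Proposition 2** *Let $A$ be a $P_0$-matrix with $\nu(A)\le w+1$, where $w\ge0$ is an integer. Let $D$ be diagonal, with entries $d_j\in\mathbb P$ that have positive leading coefficients and $v(d_j)\le0$. Then $R:=\epsilon(A+\epsilon D)^{-1}$ exists and, for any distinct indices $i_0,\dots,i_k$,*

$$v(R_{i_0i_1}\cdots R_{i_{k-1}i_k}R_{i_ki_0})\ge0,\qquad v(R_{i_0i_1}\cdots R_{i_{k-1}i_k})\ge-w. \tag{4}$$

**Proof.** Let $A$ be $n\times n$, and put $B:=A+\epsilon D$ and $d_T:=\prod_{j\in T}d_j$. In the expansion
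$$\det B=\sum_Q\det A_{QQ}\prod_{j\notin Q}\epsilon d_j,$$
every nonzero term has a positive leading coefficient. Hence $\det B\ne0$ and

$$v(\det B)\le n-|Q|+v(d_T)\quad\text{whenever }\det A_{QQ}\ne0\text{ and }Q\cap T=\emptyset. \tag{5}$$

Consider a minor $\det R_{SS'}$, and let $U,U'$ be the complements of $S',S$. By Jacobi's identity, this minor is a sum over $T\subset U\cap U'$ of the terms
$$\pm\,\epsilon^{n-p}d_T\det A_{U\setminus T,\,U'\setminus T}\,/\det B,\qquad p:=|U\setminus T|.$$
If $S=S'$, then (5) with $Q=U\setminus T$ shows that each nonzero term has order at least $0$.

Suppose instead that $|S\cup S'|=|S|+1$. For a nonzero term, the set $H:=(U\cup U')\setminus T$ has $p+1$ elements and $A_{HH}$ has rank at least $p$. So $A_{HH}$ has at most one Jordan block at zero, and hence at least $p-w$ nonzero eigenvalues. Its characteristic polynomial then shows that $\det A_{QQ}\ne0$ for some $Q\subset H$ with $|Q|\ge p-w$. By (5), the term has order at least $-w$.

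Lin and Sturmfels [10, Corollary 8] proved that if a sequence of complex matrices has bounded principal minors, then the product of the entries along any cycle is bounded. This gives the first inequality in (4). For the second, let $k\ge1$ and add $\epsilon^w$ to the entry $R_{i_ki_0}$. By the preceding paragraph, the principal minors remain bounded. So the cycle product in (4) is bounded both before and after this change. The difference of the two products is $\epsilon^wR_{i_0i_1}\cdots R_{i_{k-1}i_k}$. ∎

Let $m\ge1$ be an integer, and let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing with $\omega(s)\to0$ as $s\to0$. We call $P$ an *$(m,\omega)$-expansion* of $G_j$ at $t\ge0$ if
$$|G_j(t+y)-P(y)|\le\omega(|y|)\,|y|^m$$
for all small $|y|$ with $t+y>0$. The expansion is *regular* if $P$ is a polynomial with $P'(0)>0$. It is *polar* if $t=0$ and $P(y)+c/y$ is a polynomial for some $c>0$.

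**Proposition 3** *Let $\bar x$ be a limit point, and let $w\ge1$ be an integer with $\nu(M)\le w+1$. Assume one of the following.*

(a) *$\gamma=1$, and each $G_j$ has a regular $(w,\omega)$-expansion at $\bar x_j$.*

(b) *$\gamma=1/2$, and each $G_j$ has a regular or polar $(2w,\omega)$-expansion at $\bar x_j$.*

*Then there is a $\tau>0$ such that, for all small $\epsilon$, the solution $x^\epsilon$ exists and*

$$\|x^\epsilon-\bar x\|\le\tau\big(\epsilon^\gamma+\omega(\tau\epsilon^\gamma)\big). \tag{6}$$

**Proof.** Put $m:=w/\gamma$ and let $P_j$ be the expansion of $G_j$. Suppose $x^\epsilon$ is near $\bar x$, and let $I:=\{j:x_j^\epsilon>0\}$. Outside $I$, both $x^\epsilon$ and $\bar x$ vanish. With $A:=M_{II}$ and $b:=F(\bar x)_I$, the vector $y:=(x^\epsilon-\bar x)_I$ satisfies

$$Ay+b+\epsilon\,[P_j(y_j)+e_j]_{j\in I}=0, \tag{7}$$

where $|e_j|\le\omega(|y_j|)|y_j|^m$.

For fixed $I$, let $Z$ be the semialgebraic set of all $(y,e,\epsilon,\delta,\eta)$ with $\epsilon,\delta,\eta>0$ that satisfy (7), have $y_j>0$ whenever $P_j$ is polar, and satisfy for all $j\in I$

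$$|e_j|\le\delta|y_j|^m,\qquad\text{and}\qquad |e_j|\le\eta|y_j|^m\ \text{ if }\ \delta|y_j|\le\epsilon^\gamma. \tag{8}$$

We claim that, for some $\kappa>0$, every point of $Z$ whose coordinates are at most $\kappa$ in absolute value satisfies

$$\kappa\|y\|\le\epsilon^\gamma+\eta. \tag{9}$$

Suppose not. Then the origin lies in the closure of the set of points of $Z\times\{\kappa>0\}$ that violate (9). By the curve selection lemma [4, Proposition 8.1.13], it is the endpoint of an analytic arc in that set. Parametrize the arc by $\epsilon$. Its coordinates become real Puiseux series of positive order. Writing $a_j:=v(y_j)$, we have $a_{i_0}<\min\{\gamma,v(\eta)\}$ for some $i_0$.

Let $\sigma$ be the automorphism of $\mathbb P$ that multiplies the coefficient of $\epsilon^a$ by $\exp(2\pi\mathrm i a)$. It fixes $\epsilon$ and the constants, and it preserves orders. Let $\sigma'$ be the identity in case (a) and $\sigma^{-1}$ in case (b). Then $u:=\sigma y-\sigma'y$ satisfies

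$$v(u_i)=a_i\quad\text{whenever }a_i<\gamma. \tag{10}$$

Factoring differences of powers gives $P_j(\sigma y_j)-P_j(\sigma'y_j)=d_ju_j$. If $P_j$ is regular, then $d_j=P_j'(0)+o(1)$. If $P_j$ is polar, then $d_j=c/(\sigma y_j\cdot\sigma^{-1}y_j)+O(1)$, which has the same leading term as $c/y_j^2$. Thus Proposition 2 applies. Applying $\sigma$ and $\sigma'$ to (7) and subtracting, we get
$$u=-R(\sigma e-\sigma'e).$$
By (10), each $i$ with $a_i<\gamma$ therefore has a *successor* $j$ such that

$$a_i\ge v(R_{ij})+v(e_j)>v(R_{ij})+a_j. \tag{11}$$

The strict inequality uses the first part of (8) and $v(\delta)>0$.

Starting at $i_0$, pass to successors as long as the current index $i$ has $a_i<\gamma$. No index can repeat, since adding (11) around a cycle would contradict (4). So we obtain distinct indices $i_0,\dots,i_k$ with $a_{i_k}\ge\gamma$. Since $\delta\to0$, the second part of (8) gives $v(e_{i_k})\ge v(\eta)+m\gamma=v(\eta)+w$. Then (11) and (4) yield
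$$a_{i_0}\ge v(R_{i_0i_1}\cdots R_{i_{k-1}i_k})+v(e_{i_k})\ge v(\eta).$$
This contradiction proves the claim.

Choose one $\kappa$ for all $I$, and apply (9) with $\delta=\kappa$ and $\eta=\epsilon^\gamma+\omega(\epsilon^\gamma/\kappa)$. We obtain $r,\epsilon_0>0$ such that (6) holds with $\tau=2/\kappa$ on the set
$$\{\epsilon\in E\cap(0,\epsilon_0):\ \|x^\epsilon-\bar x\|\le r\}.$$
Decrease $\epsilon_0$ so that the right-hand side of (6) is less than $r$. By Proposition 1, this set is then open and closed in $(0,\epsilon_0)$. It is nonempty because $\bar x$ is a limit point, so it equals $(0,\epsilon_0)$. ∎

**Note 1.** If $n\ge3$, part (a) holds with $w=n-2$ for every $P_0$-matrix. Indeed, the proof only needs $\nu(A)\le n-1$, which fails only when $A=M$ is nilpotent. In that case all nonempty principal minors of $M$ vanish. The digraph of $M$ then has no cycle, since a shortest cycle would give a nonzero principal minor. So we may assume that $M$ is strictly lower triangular. If $y_1=\dots=y_{j-1}=0$ along the arc, then (7) reads $P_j(y_j)+e_j=-b_j/\epsilon$. This forces $b_j=0$, then $P_j(0)=0$, and then $y_j=0$ by (8). Hence $y=0$, and (9) holds in this case too.

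The following example shows that the orders of smoothness in Proposition 3 and Note 1 cannot be lowered.

**Example 1.** Let $n=w+2$ and
$$F_1(x)=x_1-1,\qquad G_1(t)=t-2+\rho(t-1),$$
$$F_j(x)=x_{j-1}-1,\qquad G_j(t)=t-2\qquad(2\le j\le w+2).$$
This is the example for case (a). For case (b), add a variable $x_0$ with $F_0(x)=x_0$ and $G_0(t)=-1/t$, so that $x_0^\epsilon=\sqrt\epsilon$. Then subtract $x_0$ from the other $F_j$ and add $1$ to the other $G_j$. In both cases $M$ is a triangular $P_0$-matrix with $\nu(M)=w+1$.

With $y_j:=x_j^\epsilon-1$, the equations for a positive solution are
$$y_1+\epsilon(y_1+\rho(y_1))=\epsilon^\gamma,\qquad y_{j-1}+\epsilon y_j=\epsilon^\gamma.$$
They give
$$y_j=\frac{\epsilon^\gamma+(-1)^j\epsilon^{2-j}\rho(y_1)}{1+\epsilon}.$$
Put $m:=w/\gamma$. We set $\rho(y)=0$ for $y\le0$, prescribe $\rho$ for small $y>0$, and continue $G_1$ smoothly with positive derivative. In both choices below, $y_1\sim\epsilon^\gamma$.

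(i) If $\rho(y)=y^{m+\alpha}$ with $0<\alpha<1$, then $\|x^\epsilon-\bar x\|\asymp\epsilon^{\gamma\alpha}$. This is the bound (6) for $\omega(s)=s^\alpha$.

(ii) If $\rho(y)=\frac14y^m\sin\ln y$, then $G_1$ has a locally Lipschitz derivative of order $m-1$. Yet $x_{w+2}^\epsilon$ accumulates at every point of $[3/4,5/4]$.

We now come to the main result. The constants implied by $O(\cdot)$ may depend on $M$ and $q$.

**Proposition 4** *Let $G_j=g$ for all $j$, where $g$ is $C^\infty$ on $(0,\infty)$ and $g'>0$. The following are equivalent.*

(a) *There is a $\gamma>0$ with this property: for every $n$, every $P_0$-matrix $M$, every $q$ and every limit point $\bar x$, the solution $x^\epsilon$ exists for all small $\epsilon$ and $\|x^\epsilon-\bar x\|=O(\epsilon^\gamma)$.*

(b) *There is a $\gamma>0$ with this property for those problems whose solution set is bounded.*

(c) *$g$ has an expansion (3) with either $c_{-1}<0$ or $c_{-1}=0<c_1$.*

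*The largest possible $\gamma$ is $1/2$ if $c_{-1}<0$, and $1$ if $c_{-1}=0<c_1$.*

**Proof.** Proposition 3, with $\omega$ linear, shows that (c) implies (a) with the stated exponents. To see that they are best possible, take $n=1$. If $c_{-1}<0$, then $F(x)=x$ gives an error $\asymp\sqrt\epsilon$. If $t>0$ and $g(t)\ne0$, then $F(x)=x-t$ gives an error $\asymp\epsilon$.

Clearly (a) implies (b). Assume (b), with $\gamma\le1$. We may assume that $g$ is not affine, since otherwise (c) holds. Steps 1–3 show that the regularized solutions generate an algebra of functions whose orders form a discrete set. Steps 4–6 deduce the expansion of $g$.

*Step 1: Signals.* Call a problem *admissible* if its matrix is $P_0$, its solution set is bounded, and $x^\epsilon$ exists and is bounded for small $\epsilon$. A *signal* is a function of $\epsilon$ obtained by evaluating an affine function at the regularized solution of an admissible problem. Direct sums of admissible problems are admissible, so the signals form a vector space. Each signal $f$ is continuous, and $f=f(0)+O(\epsilon^\gamma)$ by (b).

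Let $f_1,f_2$ be affine functions of the variables of an admissible problem. We append new variables, whose components of $F$ are given by one of the blocks

$$\text{(I)}\ \ z-f_1,\qquad \text{(II)}\ \begin{bmatrix}z_1+z_2-f_1\\ z_1+z_2-f_2\end{bmatrix},\qquad \text{(III)}\ \begin{bmatrix}z_2-f_1\\ 1-z_1\end{bmatrix}.$$

The enlarged matrix is block triangular and the new diagonal block is positive semidefinite, so the matrix is $P_0$. Its solution set is bounded, because complementarity bounds each new variable by $\max\{1,|f_1|,|f_2|\}$.

Blocks (I) and (II) always preserve admissibility. Their regularized problems are the optimality conditions of coercive convex programs, so they are solvable. The solutions are bounded because $z_j\ge1$ implies $z_j\le f_j-\epsilon g(1)$. Block (III) is used only in Step 6.

Let $J_\epsilon$ be the inverse of $t\mapsto t+\epsilon g(t)$, extended by zero, and write $J(f)$ for the function $\epsilon\mapsto J_\epsilon(f(\epsilon))$. This is the output of block (I) with input $f$. The map $J_\epsilon$ is nondecreasing and nonexpansive. The signal $h:=J(0)$ tends to zero and satisfies $h+\epsilon g(h)\ge0$.

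Let $\mathcal A$ be the space of continuous functions that, for every $K$, differ from some signal by $O(\epsilon^K)$. It is closed under such approximation, and its members satisfy $f=f(0)+O(\epsilon^\gamma)$. If $f\in\mathcal A$, then $z:=J(f)\in\mathcal A$. If moreover $z>0$, then $\epsilon g(z)=f-z\in\mathcal A$.

*Step 2: Arithmetic.* For positive $f\in\mathcal A$, define $z_0:=J(f)$ and $z_{i+1}:=J(f+\epsilon g(z_i))$. Since $f=J(f+\epsilon g(f))$, we have

$$|z_0-f|\le\epsilon|g(f)|,\qquad |z_{i+1}-f|\le\epsilon|g(z_i)-g(f)|. \tag{12}$$

If $f(0)>0$, this gives $z_i-f=O(\epsilon^{i+1})$, and hence $\epsilon g(f)\in\mathcal A$. Taking $f$ constant shows that $\epsilon\in\mathcal A$.

Now let $f\in\mathcal A$ with $f(0)=0$, and let $t>0$. Then $\epsilon g(t+if)\in\mathcal A$ for $i=0,\dots,K$. By Taylor's formula and inversion of a Vandermonde matrix, $\epsilon g^{(k)}(t)f^k$ is a linear combination of these functions up to $O(\epsilon^{\gamma K})$, for $k\le K$. Taking $k=1,2$ and choosing $t$ with $g''(t)\ne0$, we obtain

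$$\epsilon f\in\mathcal A,\qquad \epsilon f^2\in\mathcal A. \tag{13}$$

Since $\epsilon\in\mathcal A$, (13) extends to all $f\in\mathcal A$.

To divide by $\epsilon$, let $f$ be a signal with $f(0)=0$, and use block (II) with inputs $2+f$ and $2$. The outputs converge, and their limits solve the unregularized problem, so $z_1(0)+z_2(0)=2$. Put $c:=g(2)-g(1)>0$. There are three cases.

- If both limits are positive, then $f/\epsilon=g(z_1)-g(z_2)$ converges.
- If $z_2(0)=0$, then $f/\epsilon\ge g(z_1)-g(z_2)$, so $\liminf f/\epsilon\ge c$.
- If $z_1(0)=0$, then likewise $\limsup f/\epsilon\le-c$.

Applying this to $\lambda f$ for all $\lambda>0$ shows that $f/\epsilon$ has a limit in $[-\infty,\infty]$. The same then holds for every $f\in\mathcal A$.

If the signal $f$ is $o(\epsilon)$, the first case occurs and $z_1,z_2=1+O(\epsilon^\gamma)$. By the mean value theorem, the signal $s:=g'(1)(z_1-z_2)$ satisfies $f-\epsilon s=O(\epsilon^\gamma|f|)$. Consequently, if $f\in\mathcal A$ is $o(\epsilon)$ and $O(\epsilon^a)$ with $a\ge1$, then $f-\epsilon s=O(\epsilon^{a+\gamma})$ for some signal $s$. This remainder lies in $\mathcal A$ by (13), so the construction can be repeated. It follows that $f/\epsilon\in\mathcal A$. By subtracting a multiple of $\epsilon$, we get $f/\epsilon\in\mathcal A$ whenever $f\in\mathcal A$ and $f/\epsilon$ is bounded.

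Together with (13), this shows that $\mathcal A$ is closed under squaring, and hence under products. So $\mathcal B:=\bigcup_{k\ge0}\epsilon^{-k}\mathcal A$ is an algebra containing $\epsilon$ and $1/\epsilon$. By induction on $k$, *every member of $\mathcal B$ has a limit in $[-\infty,\infty]$, and belongs to $\mathcal A$ if this limit is finite.* In particular, $\mathcal B$ is also closed under approximation to all orders.

*Step 3: Orders.* Let $f\in\mathcal B$ have finite order. For integers $j$ and $k>0$ with $j/k>v(f)$, the function $f^k/\epsilon^j$ is unbounded and therefore tends to $\pm\infty$. Thus $f$ has constant sign and $|f|=\epsilon^{v(f)+o(1)}$.

The finite orders of members of $\mathcal B$ are therefore closed under addition. They include the integers and avoid $(0,\gamma)$. A subsemigroup of $\Re/\mathbb Z$ that is not dense is a finite group. Hence the set of finite orders is $\frac1N\mathbb Z$ for some integer $N\ge1$.

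The function $f^N/\epsilon^{Nv(f)}\in\mathcal B$ has order zero, so it cannot tend to zero. Thus

$$\liminf|f|/\epsilon^{v(f)}>0. \tag{14}$$

In particular, for $f\in\mathcal B$ and $j\in\mathbb Z$,

$$f=o(\epsilon^{j/N})\quad\Longrightarrow\quad v(f)\ge(j+1)/N. \tag{15}$$

Fix a positive $p\in\mathcal B$ of order $1/N$.

*Step 4: If all members of $\mathcal B$ of order zero are bounded, then $g$ has a Laurent expansion at zero.* In this case, each $f\in\mathcal B$ of finite order satisfies $f\sim c\,\epsilon^{v(f)}$ with $c\ne0$. Moreover $f^N=c^N\epsilon^{Nv(f)}(1+O(\epsilon^\gamma))$, so a geometric series shows that $1/f\in\mathcal B$.

The function $z:=J(p+\epsilon g(1))$ satisfies $z\ge p$ and $z\to0$, so $v(z)=1/N$. Also $g(z)\in\mathcal B$. Subtracting suitable multiples of integer powers of $z$ one at a time, we obtain constants $c_j$ such that
$$g(z)=\sum_{j=j_0}^Kc_jz^j+O(z^{K+1})\quad\text{for every }K.$$
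Since $z$ is continuous, it takes all small positive values. So this is an expansion of $g$.

*Step 5: If some $L\in\mathcal B$ of order zero tends to $+\infty$, then $g$ has a Taylor expansion at zero.* Call $f\in\mathcal B$ a *probe* if $v(f)=1/N$ and $f/(h+\epsilon)\to+\infty$. An example is $L(p+h+\epsilon)$. Since $h+\epsilon g(h)\ge0$, every probe $f$ satisfies

$$\epsilon|g(s)|\le h+\epsilon|g(1)|=o(f)\quad\text{for }h\le s\le1. \tag{16}$$

Hence $J(f)\sim f$ by (12).

(i) *For every probe $f$, we have $g(f)\in\mathcal B$.* We first show that, for each $K\ge2$ and all small $t$,

$$g(s)-g(t)\le t^{-N(1-\gamma/2)}\,(s-t+t^K)\quad\text{for }t\le s\le2t. \tag{17}$$

Put $z:=J(f)$, $z^+:=J(f+\epsilon^{K+1})$ and $\theta:=1-(z^+-z)/\epsilon^{K+1}$. Then $\theta\in\mathcal B$ and $0<\theta<1$. The chord of $g$ over $[z,z^+]$ has slope $\theta/(\epsilon(1-\theta))$.

The functions $z$ and $z^+-z$ are continuous and positive, and $z=\epsilon^{1/N+o(1)}$. So $[t,s]$ can be covered by finitely many abutting intervals $[z(\epsilon_i),z^+(\epsilon_i)]$ with left endpoints in $[t,s]$. Here $\epsilon_i=t^{N+o(1)}$ uniformly in $i$, and the last interval ends before $s+t^K$.

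Suppose $\theta(0)>0$. Taking $s=2t$ and adding the increments of $g$ gives $g(1)-g(t)\ge ct/\max_i\epsilon_i$ for a constant $c>0$. But (16) gives $\epsilon_i(g(1)-g(t))=o(t)$ uniformly in $i$, a contradiction. Hence $\theta=O(\epsilon^\gamma)$, the slopes are $O(\epsilon_i^{\gamma-1})$, and adding the increments gives (17).

By (17), any $z\sim f$ satisfies $\epsilon|g(z)-g(f)|\le\epsilon^{\gamma/3}(|z-f|+f^K)$ for each $K$ and all small $\epsilon$. So the iterates in (12) satisfy $z_i-f=O(\epsilon^{i\gamma/3}f)$, and the functions $g(z_i)\in\mathcal B$ approximate $g(f)$ to all orders. This proves (i).

(ii) *Regular variation.* Let $\mathcal C$ be the set of continuous functions $u$ of small $t>0$ such that $u(f)\in\mathcal B$ for every probe $f$. It is a vector space containing $g$ and the polynomials. If $T$ is analytic at zero with $T(0)=0<T'(0)$, then $T$ maps probes to probes. So $u\in\mathcal C$ implies $u\circ T\in\mathcal C$.

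By Step 3, each $u\in\mathcal C$ is either *flat*, meaning $O(t^K)$ for all $K$, or has constant sign and satisfies $|u(t)|=t^{a+o(1)}$ for an integer $a$. Consider the second case, and let $c>0$. For every real $\lambda$, the function $u(ct)-\lambda u(t)$ is flat or of constant sign. Hence $u(ct)/u(t)$ has a limit, which must be $c^a$. Thus $|u|$ is regularly varying at zero with index $a$.

We use two standard facts about a positive continuous function $u$ that is regularly varying at zero [3, Theorems 1.5.2 and 1.5.6]. First, $u(s)\asymp u(t)$ uniformly for $s/t$ in a compact subset of $(0,\infty)$. Second, if the index is at most $-1$, then

$$u(s)\le2\,(s/t)^{-1/2}u(t)\quad\text{for all small }s\text{ and }0<t\le s. \tag{18}$$

(iii) *Smoothing.* Let $P$ be a polynomial such that $r:=g-P$ is not flat. Let $a$ be the index of $|r|$, and put $k:=\max\{a+1,0\}$ and $m:=k+1$. For any $K\ge2$, we construct a function $\tilde r$ with

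$$\tilde r(t)-r(t)=O(t^{K-N}),\qquad \tilde r^{(j)}(t)=O(|r(t)|/t^j)\quad(0\le j\le m). \tag{19}$$

Put $\hat r(y):=r(y^{-1/K})$ for large $y$, and define
$$\phi(y):=\int_{[0,1]^m}\hat r(y+s_1+\dots+s_m)\,ds,\qquad \tilde r(t):=\phi(t^{-K}).$$
Then $\tilde r(t)$ is an average of values of $r$ on $[t-mt^{K+1},t]$. So (17) gives the first part of (19).

The derivative $\phi^{(m)}$ is the $m$th forward difference of $\hat r$ with step $1$. In the variable $t$, the shift $y\mapsto y+1$ is the analytic map $T(t)=t(1+t^K)^{-1/K}$. Hence $\phi^{(m)}(t^{-K})$ belongs to $\mathcal C$, and its absolute value is flat or regularly varying.

On $[y,2y]$ we have $\phi=O(|\hat r(y)|)$. By the mean value theorem for $m$th differences, $\phi^{(m)}=O(|\hat r(y)|/y^m)$ at some point of this interval. By flatness or regular variation, this bound holds on the whole interval. The interpolation inequality for intermediate derivatives now gives $\phi^{(j)}(y)=O(|\hat r(y)|/y^j)$ for $j\le m$. Since $t\,d/dt=-Ky\,d/dy$, the second part of (19) follows.

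(iv) *Improving the approximation.* Take any probe $f_0$, and put $\Lambda:=r(f_0)^{2N}/\epsilon^{2a}$. This member of $\mathcal B$ has order zero and, by (14), is bounded away from zero. So $f:=L\Lambda f_0$ is a probe. The function $|r(t)|/t^k$ has index $a-k\le-1$. Hence (18) and (14) give

$$\frac{|r(f)|}{f^k}\le2(L\Lambda)^{-1/2}\,\frac{\Lambda^{1/(2N)}\epsilon^{a/N}}{f_0^k}=o(\epsilon^{(a-k)/N}). \tag{20}$$

Each $f+i\epsilon^2$ is a probe, so
$$b:=\epsilon^{-2k}\sum_{i=0}^k(-1)^{k-i}\binom ki\,r(f+i\epsilon^2)$$
belongs to $\mathcal B$. By (19),
$$b=\tilde r^{(k)}(f)+O\big(\epsilon^2|r(f)|/f^{k+1}\big)+O\big(\epsilon^{-2k}f^{K-N}\big).$$
For large $K$, both error terms have order at least $(a-k+1)/N$. By (19) and (20), $b=o(\epsilon^{(a-k)/N})$. So (15) shows that $b$, and therefore $\tilde r^{(k)}(f)$, has order at least $(a-k+1)/N$. Since $f$ takes all small positive values,
$$\tilde r^{(k)}(t)=O(t^{a-k+1/2}).$$

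If $k>0$, the exponent here is $-1/2$, and we can integrate $k$ times from zero. For $k=0$ no integration is needed. In both cases, for large $K$, we obtain a polynomial $Q$ with $r-Q=O(t^{a+1/2})$. So $g-P-Q$ is flat or has index at least $a+1$. Starting from $P=0$ and repeating, we approximate $g$ by polynomials to every order. This completes Step 5.

*Step 6: The leading term.* By Steps 4 and 5, $g$ has a Laurent expansion at zero with coefficients $c_j$.

Suppose it has a pole of order $\beta\ge2$. Then $v(h)=1/(\beta+1)$ and $v(J(-1))=1/\beta$, so $\beta(\beta+1)$ divides $N$. In particular $h=o(p)$. The function $z:=J(-p)$ satisfies $0<z\le h$, and hence $-\epsilon g(z)=p+z\sim p$. This gives $Nv(z)=(N-1)/\beta$, which is not an integer, contradicting Step 3. So any pole is simple, and then $c_{-1}<0$ because $g$ is increasing.

Finally, suppose there is no pole and $c_1=0$, so that $g(t)-g(0)=O(t^2)$. Choose a signal $f_1=\epsilon g(0)+\epsilon p+O(\epsilon^3)$, and append block (III). For small $\epsilon$, its regularized solution is $z_2=0$ and $z_1=g^{-1}(f_1/\epsilon)$. So the enlarged problem is admissible, and $z_1$ is a signal tending to zero. But $p=O(z_1^2)$, so $v(z_1)\le1/(2N)$, contradicting (15). Thus $c_1\ne0$, and $c_1>0$ because $g$ is increasing. ∎

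**Note 2.** Proposition 4 excludes the entropy, the barriers $-t^{-\beta}$ and the powers $t^\beta$ for all positive $\beta\ne1$. It also excludes $-1/t+\ln t$ and $t+t^{3/2}$, although their leading terms are of the permitted kind. For each of these functions and each $\gamma>0$, the bound $O(\epsilon^\gamma)$ fails on some $P_0$ problem with a nonempty bounded solution set.

For the entropy, a single problem can already defeat every Hölder exponent. Let $\ell_0(t):=t$ and $\ell_{k+1}(t):=\ln\ell_k(t)$.

**Proposition 5** *Let $G_j(t)=\ln t+1$ for all $j$.*

(a) *If $\bar x$ is a limit point, then $x^\epsilon$ exists for all small $\epsilon$, and $\|x^\epsilon-\bar x\|=O(\ell_n(1/\epsilon)^{-c})$ for some $c>0$.*

(b) *For each $n\ge4$, there is a problem whose $P_0$-matrix has entries in $\{0,1\}$, whose solution set is a line segment, and for which $x^\epsilon\to\bar x$ with*
$$\|x^\epsilon-\bar x\|\asymp\frac{\ell_{n-2}(1/\epsilon)}{\ell_{n-3}(1/\epsilon)}.$$

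**Proof.** (a). The set $E$ and the map $\epsilon\mapsto x^\epsilon$ are definable in the real exponential field, which is o-minimal [16]. So $x^\epsilon$ exists for small $\epsilon$ and converges to $\bar x$. Regard it as a function $x(t)$ of $t=1/\epsilon$. Germs at infinity of definable functions form a field that is closed under differentiation, and each germ has a limit in $[-\infty,\infty]$. In particular, L'Hôpital's rule gives $\lim f_1/f_2=\lim f_1'/f_2'$ whenever $f_2\to\infty$.

Differentiating $tF(x)+G(x)=0$ gives
$$\big(tM+\operatorname{diag}(1/x_j)\big)x'=-F(x),$$
and the matrix on the left is nonsingular. So the field $\mathcal K:=\Re(t,x_1,\dots,x_n)$ is closed under differentiation. Its transcendence degree is at most $n+1$.

We may assume that $x$ is not eventually constant. Then $u:=\|x-\bar x\|^{-2}\in\mathcal K$ tends to infinity. If (a) fails, then $\ln u=o(\ell_{n+1})$. So $W:=u/u'$ satisfies $W/(\ell_0\cdots\ell_n)\to\infty$. On the other hand, $1/W$ is not integrable at infinity. Hence $W\le\ell_0\cdots\ell_{n-1}\ell_n^{1+c}$ eventually, for every $c>0$. Thus
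$$W=\ell_0\cdots\ell_{n-1}\,\ell_n^{1+o(1)}.$$

Put $a_0:=t$. Suppose that $1\le k\le n$ and that $a_i\in\mathcal K$ satisfies $a_i\sim\ell_i$ for each $i<k$. Then $W_k:=W/(a_0\cdots a_{k-1})$ satisfies $\ln W_k\sim\ell_{k+1}$, so $W_k/W_k'\sim\ell_0\cdots\ell_k$. Hence
$$a_k:=W_k/(W_k'\,a_0\cdots a_{k-1})\in\mathcal K$$
satisfies $a_k\sim\ell_k$.

The logarithms of $a_0,\dots,a_n,u$ all tend to infinity, and each is negligible compared with the preceding one. So the ratio of two distinct monomials in these functions tends to $0$ or $\infty$. These $n+2$ members of $\mathcal K$ are therefore algebraically independent, a contradiction.

(b). Put $k:=n-2$ and
$$F_j(x)=x_1+\dots+x_j\quad(1\le j\le k),$$
$$F_{n-1}(x)=x_k+x_{n-1}+x_n-1,\qquad F_n(x)=x_{n-1}+x_n-1.$$
This problem is built from blocks (I) and (II), so its matrix is $P_0$ and $x^\epsilon$ exists and is bounded. Its solutions are the $x\ge0$ with $x_1=\dots=x_k=0$ and $x_{n-1}+x_n=1$.

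Let $X_j:=x_j^\epsilon/\epsilon$. The first $k$ equations of the regularized problem give
$$X_1+\ln X_1=\ln(1/\epsilon)-1,\qquad X_j+\ln X_j=\ln X_{j-1}\quad(2\le j\le k).$$
Hence $X_j\sim\ell_j(1/\epsilon)$. Subtracting the last two equations gives
$$x_{n-1}^\epsilon/x_n^\epsilon=e^{-X_k}=X_k/X_{k-1}\to0.$$
So $x^\epsilon\to\bar x=(0,\dots,0,1)$. The last equation then gives $x_{n-1}^\epsilon+x_n^\epsilon=1+O(\epsilon)$, and the estimate follows. ∎

**Note 3.** In part (b), the distance from $x^\epsilon$ to the solution set is only $O(\epsilon\ln(1/\epsilon))$, in agreement with [15, Proposition 3(b),(c3)]. The slow motion takes place along the solution set. This set is convex, and the principal submatrix of $M$ indexed by its support is symmetric positive semidefinite. These properties therefore cannot replace pseudo-monotonicity in [15, Proposition 3(c1)].

## 3 Summary and Open Questions

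Among regularizers that are smooth with positive derivative on $(0,\infty)$, we have identified those whose error has one Hölder exponent on all $P_0$ linear complementarity problems. They form two classes, represented by the Tikhonov term and the logarithmic barrier. For regularizers of these types, the number of derivatives needed for convergence in the worst case is governed by the Jordan blocks of the principal submatrices. The following questions are not settled here.

Q1. Proposition 4 assumes that $g$ is smooth with positive derivative away from zero. If $g$ is only continuous and strictly increasing, does a universal exponent force one-sided Taylor expansions at every positive point?

Q2. Proposition 5 places the worst-case depth of the logarithm between $n-3$ and $n$. What is its exact value?

Q3. For $g(t)=-t^{-\beta}$ with $\beta\ne1$, no positive exponent serves all dimensions. How does the best exponent depend on $n$?
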